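# Resolution limits for the Hurst modes of a high-dimensional fractal system

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an unknown invertible linear mixture of $p\to\infty$ independent fractional Brownian motions is observed at $n$ times. The Hurst exponents are drawn from a distribution with at most $R$ atoms (modes), where $R\ge2$ is fixed, the modes lie in a fixed interval $[\varpi,1-\varpi]$, and their probabilities are at least a fixed $w\le 1/(2R)$. We find the order of the smallest gap between modes at which uniformly consistent inference is possible. For $p\le n$ the critical gap is $\sqrt{p/n}\;p^{-1/k}$, with $k=2R-2$ for counting the modes and $k=2R-1$ for also estimating their locations and probabilities. For $p\ge n$ it is $(np)^{-1/(2k)}$ if the mixing matrix has bounded condition number, and $n^{-1/k}$ if the matrix is unrestricted. The lower bounds hold for all estimators. They come from a bound on divided differences of the power function of any rotation-invariant test. The matching upper bounds come from moment statistics built on wavelet random matrices.

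## 1 Introduction

A *fractional Brownian motion* (fBm) with Hurst exponent $H\in(0,1)$ is a centered Gaussian process with covariance $\frac12(|s|^{2H}+|t|^{2H}-|t-s|^{2H})$. Abry, Didier, Orejola and Wendt (2024, 2025) model a high-dimensional fractal system by

$$Y(t)=\mathbf P X(t)\in\mathbb R^p,\qquad t=1,\dots,n. \tag{1.1}$$

Here $\mathbf P$ is an unknown *coordinates matrix*, and the entries of $X$ are independent fBms whose exponents are sampled from a discrete *Hurst distribution* $\pi$. The atoms of $\pi$ are the *Hurst modes*.

Abry et al. (2025) estimate $\pi$ by spectral clustering of wavelet log-eigenvalues. Their consistency theorem concerns a fixed $\pi$ and dimensions $p=o(\sqrt{n/a(n)})$, where $a(n)\to\infty$ is the scale of analysis. They point out that nearby modes can be invisible in the log-eigenvalue histogram, and their simulations record how far apart the modes must be for the algorithm to count them. This leaves open how much of the difficulty is due to the algorithm and how much to the model.

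In this paper, we determine the limit set by the model. Let

$$\delta_k(n,p)=\begin{cases}\sqrt{p/n}\;\,p^{-1/k},& p\le n,\\ (np)^{-1/(2k)},& p\ge n.\end{cases} \tag{1.2}$$

Suppose that $p\to\infty$ and that $\pi$ has at most $R$ modes, which stay away from $0$ and $1$ and have probabilities bounded below (Assumptions (A1)–(A3)). We prove that the critical gap between modes is

- $\delta_{2R-2}$ for estimating their number;
- $\delta_{2R-1}$ for estimating their number, locations and probabilities, which is the conclusion sought by Abry et al. (2025).

Uniformly consistent estimators exist if the gap is of larger order, and do not exist if it is of smaller order. The rates are evaluated at $(n,p)$ when $\mathbf P$ has bounded condition number, and at $(n,\min\{p,n\})$ when $\mathbf P$ is any invertible matrix. For instance, when $p\le n$, one mode can be told from two down to gaps of order $n^{-1/2}$, whatever the dimension. Telling two modes from three requires, in the worst case, gaps of order $p^{1/4}n^{-1/2}$.

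For the model (1.1), Orejola et al. (2022) proposed a test of unimodality. For related linear processes with $p\asymp n$, Namdari et al. (2025) consistently estimate the weights of a spectral distribution on a known grid. We know of no earlier lower bound on the gap in (1.1), and of no guarantee for polynomially small gaps in growing dimension.

The exponents $2R-2$ and $2R-1$ are familiar from *super-resolution*. Liu and Zhang (2021) show that, with bandwidth $\Omega$ and deterministic noise level $\zeta$, counting a cluster of $R$ point sources requires a gap of order $\Omega^{-1}\zeta^{1/(2R-2)}$, and locating them requires $\Omega^{-1}\zeta^{1/(2R-1)}$. See also Batenkov et al. (2021) and, for finite mixtures, Heinrich and Kahn (2018), Wu and Yang (2020) and Gassiat and Naulet (2026). Our deterministic Lemma C.2 is a variant of such results. What is new is the identification of the bandwidth and noise level of (1.1). For $p\le n$, they are $\sqrt{n/p}$ and $1/p$.

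The main difficulty is the lower bound. When $p\ll n$, an observer who knew $\mathbf P$ would do much better, so the proof must measure the information destroyed by an unknown rotation. Moreover, both hypotheses are mixtures, and for $k\ge3$ neither is close to a model with one mode. Rotated spectra with matching moments have recently been used for lower bounds in quantum spectrum estimation (Fanizza et al. 2026), and paths of spectra with constant moments appear in Yang (2026), on sketching, and Liu (2026), on single-copy quantum measurements. Those observation models differ from (1.1). Our argument represents divided differences of a power function by cycles, in the spirit of the Daleckii–Krein formula (Bhatia 1997), and bounds them by Bessel's inequality. It then uses an extremal argument on level sets of power sums (cf. Arnold 1986).

For the upper bound we multiply nearly independent random matrices along the Chebyshev recursion. Kong and Valiant (2017) used products of independent observations to estimate spectral moments, and Bakshi et al. (2026) also recover spectra by fitting polynomial moments.

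Section 2 gives the assumptions, Section 3 the results and Section 4 a discussion. The proofs are in the appendices.

## 2 Preliminaries and assumptions

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $d_{TV}$ for total variation distance. The Chebyshev polynomials are $\mathsf T_j(\cos\vartheta)=\cos j\vartheta$ and $\mathsf U_{j-1}(\cos\vartheta)=\sin j\vartheta/\sin\vartheta$. Positive constants $c,C$ may change from line to line, and never depend on $n,p,\Delta,\pi$ or $\mathbf P$.

### 2.1 Wavelet random matrices

We use second differences (cf. Istas and Lang 1997), that is, Haar coefficients of the increments:

$$D_s(t)=Y(t+2s)-2Y(t+s)+Y(t).$$

For a single fBm, $D_s(t)$ has variance $s^{2H}v(H)$, where $v(H)=4-4^H$.

A *block* of length $b$ at scale $s$ is the matrix $\mathbf B$ with columns $D_s(t+2si)$, $0\le i<b$. Its *wavelet random matrix* is $\mathcal W=\mathbf B\mathbf B^\top/b$. A block depends only on the times in $[t,t+2sb]$. Blocks are *spaced* if these intervals lie in $[1,n]$ and are at least $b$ apart.

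### 2.2 Measurements and assumptions

Fix $R\ge2$, $\varpi\in(0,1/2)$, $w\in(0,1/(2R)]$ and $\kappa\in[1,\infty]$. Let $\Delta=\Delta_n>0$.

**Assumption (A1).** The distribution $\pi$ has $r\le R$ modes $\breve H_1<\dots<\breve H_r$ in $[\varpi,1-\varpi]$. They have probabilities $\pi_a\ge w$ and satisfy $\breve H_{a+1}-\breve H_a\ge\Delta$.

**Assumption (A2).** The exponents $H_1,\dots,H_p$ are i.i.d. with law $\pi$. Given them, the entries of $X$ are independent fBms with these exponents. We observe (1.1), and $p=p(n)\to\infty$.

**Assumption (A3).** The matrix $\mathbf P$ is invertible and $\|\mathbf P\|\,\|\mathbf P^{-1}\|\le\kappa$.

Let $\Theta_n$ be the set of pairs $(\pi,\mathbf P)$ satisfying (A1) and (A3). A random $\mathbf P$ independent of $X$ and of the exponents is covered by conditioning. We set $\mathbb H=\operatorname{diag}(H_1,\dots,H_p)$ and

$$\bar p=p\ \text{ if }\kappa<\infty,\qquad \bar p=\min\{p,n\}\ \text{ if }\kappa=\infty .$$

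No relation between $p$ and $n$ is imposed.

## 3 Main results

**Theorem 3.1 (lower bound).** *Assume (A1)–(A3).*

*(i) If $\Delta/\delta_{2R-2}(n,\bar p)\to0$, then every estimator $\hat r$ satisfies*

$$\liminf_{n\to\infty}\ \sup_{\Theta_n}\ \mathbb P(\hat r\ne r)\ge\tfrac12 .$$

*(ii) If $\Delta/\delta_{2R-1}(n,\bar p)\to0$, then every estimator $\hat\pi_1$ satisfies*

$$\liminf_{n\to\infty}\ \sup_{\Theta_n,\ r=R}\ \mathbb P\Big(|\hat\pi_1-\pi_1|\ge\frac1{8R}\Big)\ge\tfrac12 .$$

*When $\bar p=p$, both statements hold with $\mathbf P$ restricted to orthogonal matrices.*

The following algorithm attains these limits. Put $K=2R-1$.

> **Input:** the data, $\epsilon>0$, $J\in\mathbb N$ and a tolerance $\zeta>0$.
>
> **Step 1a (if $p\le\epsilon n$).** Let $b=\lceil\sqrt{np}\,\rceil$ and $L=\lfloor n/(8Kb)\rfloor$. From spaced blocks of length $b$, form matrices $\mathcal W_{l,1}$ at scale 1 and $\mathcal W_{l,2}$ at scale 2, for $0\le l<KL$. Set
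> $$\mathcal M_l=\tfrac18\mathcal W_{l,1}^{-1}\mathcal W_{l,2},\qquad \mathbf T_0=I,\quad \mathbf T_1=\mathcal M_0,\quad \mathbf T_{j+1}=2\mathcal M_j\mathbf T_j-\mathbf T_{j-1},$$
> and $\hat m_j=p^{-1}\operatorname{tr}\mathbf T_j$ for $j\le KL$.
>
> **Step 1b (if $p>\epsilon n$).** Let $L=1$. Let $q=p$ if $\kappa<\infty$ and $q=\lfloor\epsilon n\rfloor$ otherwise, and keep the first $q$ entries of $Y$. From spaced blocks of the largest possible common length $b$, form $\mathcal W_j$ $(0\le j\le K)$ and $\mathcal W'_j$ $(0\le j<J)$ at scale $2^j$. Set
> $$V_j=\operatorname{tr}\mathcal W_j\ \ (\kappa<\infty),\qquad V_j=\operatorname{tr}\Big[\Big(\sum_{i<J}4^{-i-1}\mathcal W_i'\Big)^{-1}\mathcal W_j\Big]\ \ (\kappa=\infty).$$
> Obtain $\hat m_j$ from $\mathsf T_j(x)$ by replacing each power $x^i$ with $V_i/(8^iV_0)$.
>
> **Step 2.** Among probability measures $\nu$ on $[0,1/2]$ with $\max_{j\le KL}|\hat m_j-\int\mathsf T_j\,d\nu|<\zeta$, choose one with the fewest atoms. Call its atoms $\hat x_1<\dots<\hat x_{\hat r}$ and its masses $\hat w_a$.
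>
> **Output:** $\hat r$; the points $\hat H_a$ of $[\varpi,1-\varpi]$ nearest to $\log_4(8\hat x_a)$; and probabilities $\hat\pi_a=\hat w_a$ after Step 1a, or $\hat\pi_a\propto\hat w_a/v(\hat H_a)$ after Step 1b.

For measurability, Step 2 takes the first suitable measure with rational atoms and masses in a fixed enumeration. If there is none, the output is arbitrary.

**Theorem 3.2 (upper bound).** *Assume (A1)–(A3). In each case below, there are sequences $(\epsilon,J,\zeta)$, depending on $\Delta$ but not on $(\pi,\mathbf P)$, for which the algorithm has the stated property.*

*(i) If $\Delta/\delta_{2R-2}(n,\bar p)\to\infty$, then $\sup_{\Theta_n}\mathbb P(\hat r\ne r)\to0$.*

*(ii) If $\Delta/\delta_{2R-1}(n,\bar p)\to\infty$, then for every $\eta>0$,*

$$\inf_{\Theta_n}\mathbb P\Big(\hat r=r,\ \max_a|\hat H_a-\breve H_a|<\eta,\ \max_a|\hat\pi_a-\pi_a|<\eta\Big)\to1 .$$

**Remark 3.3.**

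(i) For $p\le n$, the critical gap is the same for every class of coordinates matrices between the orthogonal group and the general linear group. This covers the dimensions and the conditioning assumption of Abry et al. (2025).

(ii) For $k\ge3$ and $\kappa<\infty$, the critical gap is not monotone in $p$. It grows until $p=n$, where it equals $n^{-1/k}$, and then decreases. For $\kappa=\infty$, series beyond the $n$-th do not improve the rate.

(iii) For $R=3$, the hard instance for counting consists of small perturbations of two distributions. One has modes $\frac12-\rho,\frac12,\frac12+\rho$ with probabilities $\frac14,\frac12,\frac14$, and the other has modes $\frac12\pm\rho/\sqrt2$ with equal probabilities. Three equidistant modes around $\frac12$, under a random rotation, are also among the designs simulated by Abry et al. (2025).

## 4 Conclusion and discussion

Theorems 3.1 and 3.2 show how far a consistency theorem for the Hurst distribution can be extended. The dimension may diverge at any rate, and the gap may shrink at any rate slower than $\delta_{2R-1}(n,\bar p)$, but not at a faster one. The number of modes remains accessible at gaps where their probabilities are not.

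We have not treated gaps of exactly the critical order, or growing $R$. The results are minimax, and the hard instances have all their modes near $1/2$, so particular configurations may be easier. The algorithm uses the finest scales and therefore relies on exact self-similarity, which (1.1) provides. Finding the resolution limit when self-similarity holds only at coarse scales is a natural next problem.

## Appendix A. Wavelet framework

**Lemma A.1.** *Consider exponents in $[\varpi,1-\varpi]$ and scales bounded by a constant.*

*(i) A block of a single fBm at scale $s$ has covariance $s^{2H}v(H)\Gamma_H$, where $\Gamma_H$ has unit diagonal and*

$$cI\preceq\Gamma_H\preceq CI,\qquad \|\Gamma_H^{1/2}-\Gamma_{H'}^{1/2}\|\le C|H-H'|.$$

*(ii) Let $Q$ be a $q\times p$ matrix with orthonormal rows. Given $\mathbb H$, the joint law of any family of spaced blocks of $QX$ is within $C\sqrt{qn/b^3}$ of the product of its marginals, in total variation.*

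*Proof.* The form of the covariance follows from self-similarity and stationarity of the increments. The covariance of $D_s(t)$ and $D_{s'}(t')$ is a fourth-order difference of $-\frac12|t-t'|^{2H}$. Hence both it and its derivative in $H$ are bounded by $C(1+|t-t'|)^{-2}$. Summing along rows gives $\|\Gamma_H\|+\|\partial_H\Gamma_H\|\le C$.

By the spectral representation of fBm,

$$\operatorname{Var}\sum_jy_jD_1(2j)=c_H\int_{\mathbb R}\Big|\sum_jy_je^{2\mathrm ij\xi}\Big|^2\frac{|1-e^{\mathrm i\xi}|^4}{|\xi|^{1+2H}}\,d\xi,$$

where $c_H>0$ is continuous. Restricting the integral to $[\pi/2,3\pi/2]$ gives $\Gamma_H\succeq cI$. The square root is Lipschitz on such matrices, which proves (i).

Each block of $QX$ has covariance $\succeq cI$. Also, $\|Q\operatorname{diag}(y)Q^\top\|_F^2\le q\max_iy_i^2$. The cross-covariances between blocks thus have total squared Frobenius norm at most $Cqn\sum_{t\ge b}t^{-4}\le Cqn/b^3$. When this quantity is small, it bounds the Kullback–Leibler divergence between the two Gaussian laws up to a constant. Pinsker's inequality gives (ii). $\square$

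## Appendix B. Proof of the lower bound

Throughout, $k\in\{2R-2,2R-1\}$, $0<\rho\le\delta_k(n,p)$, and $n$ is large. Note that $\rho\le n^{-1/k}$. We write $H_i=\frac12+\rho u_i$ with $u\in[-1,1]^p$.

### B.1 Two priors

For a probability measure $\nu$ on $[-1,1]$, let $m(\nu)\in\mathbb R^{k-1}$ list its moments of orders $1,\dots,k-1$. For a vector $u$, let $m(u)$ be the moment vector of its empirical measure.

Let $\nu^+$ and $\nu^-$ be the empirical measures of the points $\cos(2a\pi/k)$ and $\cos((2a-1)\pi/k)$, $1\le a\le k$, respectively. Both annihilate $\mathsf T_1,\dots,\mathsf T_{k-1}$, so they have the same moment vector $m^*$. They are principal representations in the sense of Karlin and Studden (1966). Their interior atoms have mass $2/k$, their atoms at $\pm1$ have mass $1/k$, and their supports are as follows.

| | $\nu^-$ | $\nu^+$ |
|---|---|---|
| $k=2R-2$ | $R-1$ interior points | $R-2$ interior points, $-1$ and $1$ |
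| $k=2R-1$ | $R-1$ interior points and $-1$ | $R-1$ interior points and $1$ |

In each case, the interior points and all but one of the masses form $k-1$ parameters. The map from these parameters to $m$ has nonsingular Jacobian. Indeed, a null vector would give a nontrivial combination of $k$ functionals (values at the atoms, derivatives at the interior atoms) vanishing on all polynomials of degree less than $k$. This contradicts Hermite interpolation.

By the inverse function theorem there is a ball $\mathcal B$ centered at $m^*$ with the following property. For $m$ in the concentric ball $2\mathcal B$ of twice the radius, there are measures $\nu_m^\pm$ of the same types with $m(\nu_m^\pm)=m$, whose parameters are Lipschitz and diffeomorphic in $m$. We take $\mathcal B$ so small that the atoms stay at least some $c_R>0$ apart, and the masses exceed $1/(2R)$ and stay within $1/(4k)$ of their values at $m^*$.

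Let $\mathbb Q_\pm$ be the law of the data when $m$ is uniform on $\mathcal B$, the $u_i$ are i.i.d. $\nu_m^\pm$ given $m$, and $\mathbf P$ is an independent Haar orthogonal matrix.

**Proposition B.1.** $d_{TV}(\mathbb Q_+,\mathbb Q_-)\le C\big(\rho/\delta_k(n,p)\big)^k+o(1)$.

The proof needs three lemmas about the power function of an invariant test.

### B.2 Divided differences

Since $X(0)=0$, we may replace each series by its increments. Given $u$, the rows $x_1,\dots,x_p\in\mathbb R^n$ of the latent increment matrix are independent, with $x_i\sim N(0,\Sigma(u_i))$. Here $\Sigma(u)$ is the Toeplitz matrix with $H=\frac12+\rho u$ and entries

$$\gamma_H(0)=1,\quad\gamma_H(1)=2^{2H-1}-1,\quad \gamma_H(t)=H(2H-1)\int_{-1}^1(1-|s|)(t+s)^{2H-2}ds\quad(t\ge2).$$

For complex $H$ with $|H-\frac12|\le\frac18$, we have $|\gamma_H(t)|\le C|H-\frac12|\,t^{2\operatorname{Re}H-2}$ for $t\ge1$, which is uniformly square summable. Cauchy's estimates then give $\|\Sigma^{(j)}(u)\|_F\le C_j\rho^j\sqrt n$. Row sums give $\|\Sigma(u)-I\|\le C\rho n^{2\rho}\log n\to0$. Consequently, for arguments in $[-1,1]$, the divided differences of $\Sigma$ satisfy

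$$\Sigma(u)\succeq\tfrac12I,\qquad\|\Sigma[y_0,\dots,y_j]\|_F\le C_j\rho^j\sqrt n . \tag{B.1}$$

Let $f:\mathbb R^{p\times n}\to[0,1]$ be measurable, with $f(Ox)=f(x)$ for all orthogonal $O$. Let $\varphi=\varphi_u$ be the density of $x$, and put $g(u)=\int f\varphi_u$. The function $g$ is smooth and symmetric. For distinct indices, define

$$g[i_1,\dots,i_d]=\sum_{a=1}^d\frac{\partial_{i_a}g(u)}{\prod_{b\ne a}(u_{i_a}-u_{i_b})}.$$

This is symmetric in the indices, and for any index list $S$,

$$g[S,i]-g[S,j]=(u_i-u_j)\,g[S,i,j]. \tag{B.2}$$

All constants below are independent of $f$.

**Lemma B.2.** *For each fixed $d$, the functions $g[i_1,\dots,i_d]$ extend continuously to $[-1,1]^p$, and*

$$\sum_{i_1,\dots,i_d\ \mathrm{distinct}}g[i_1,\dots,i_d]^2\le C_d\,\rho^{2d}\,n(n+p)^{d-1}.$$

*Proof.* Let $\nabla_i$ be the gradient in $x_i$. For a differential operator $Q$ with constant coefficients, put $\ell(Q)=\int f\,Q\varphi$. Differentiating the Gaussian density with respect to its covariance gives

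$$g[i]=\tfrac12\,\ell\big(\nabla_i^\top\Sigma[u_i,u_i]\nabla_i\big). \tag{B.3}$$

*An identity from invariance.* The operator $\mathcal L=x_j^\top\nabla_i-x_i^\top\nabla_j$ generates rotations of rows $i$ and $j$. Hence $\int f\,\mathcal L\psi=0$ for every Schwartz function $\psi$. Since $x_i\varphi=-\Sigma(u_i)\nabla_i\varphi$, we have

$$\mathcal L\varphi=\nabla_i^\top\big(\Sigma(u_i)-\Sigma(u_j)\big)\nabla_j\varphi,\qquad[\mathcal L,\nabla_i]=\nabla_j,\qquad[\mathcal L,\nabla_j]=-\nabla_i .$$

Let $B$ be an $n\times n$ matrix whose entries are constant-coefficient operators in the other rows. Taking $\psi=(\nabla_i^\top B\nabla_j)\varphi$ yields

$$\ell(\nabla_i^\top B\nabla_i)-\ell(\nabla_j^\top B\nabla_j)=(u_i-u_j)\,\ell\big(\nabla_i^\top B\nabla_j\cdot\nabla_j^\top\Sigma[u_i,u_j]\nabla_i\big). \tag{B.4}$$

*Expansion in cycles.* A *cycle* is an operator

$$Q=\prod_{e=1}^l\nabla_{t_e}^\top A_e\nabla_{t_{e+1}},\qquad t_{l+1}=t_1,$$

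with distinct vertices $t_1,\dots,t_l$, in which each $A_e$ is a divided difference of $\Sigma$ of positive order. We claim that $2g[i_1,\dots,i_d]$ is a sum of at most $C_d$ terms $\ell(Q)$, in each of which the orders of the $A_e$ add up to $d$. Each term follows a fixed pattern, which specifies the positions in $(i_1,\dots,i_d)$ that supply the vertices and the arguments of each $A_e$.

For $d=1$ this is (B.3). For the induction step, use (B.2) with $i=i_d$ and $j=i_{d+1}$, and in each term replace the occurrences of $i$ by $j$ one at a time.

- Replacing an argument of some $A_e$ changes the term by $u_i-u_j$ times a term in which that divided difference has one more argument.
- If $i$ is a vertex, the cycle has the form $\nabla_i^\top B\nabla_i$. By (B.4), replacing the vertex changes the term by $u_i-u_j$ times a term whose cycle has one more edge, carrying $\Sigma[u_i,u_j]$.

This proves the claim, and with it the continuous extension.

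*Orthogonality.* Fix a pattern with $l$ vertices, and fix the $d-l$ indices that are not vertices. Write $\ell(Q)=\mathbb E[f\,h_Q]$, where $h_Q=Q\varphi/\varphi$. In the standardized variables $\Sigma(u_i)^{-1/2}x_i$, the function $h_Q$ is a combination of Hermite polynomials of degree exactly two in each vertex row and degree zero in all other rows. Cycles with different vertex sets therefore give orthogonal functions. The norm formula for Hermite polynomials and (B.1) give

$$\mathbb E\,h_Q^2\le(2l)!\prod_e\big\|\Sigma(u_{t_e})^{-1/2}A_e\Sigma(u_{t_{e+1}})^{-1/2}\big\|_F^2\le C\rho^{2d}n^l .$$

Each vertex set occurs at most $l!$ times. By Bessel's inequality, the sum of $\ell(Q)^2$ over the vertex indices is at most $C\rho^{2d}n^l$. There are at most $p^{d-l}$ choices of the other indices, and $1\le l\le d$. The lemma follows. $\square$

Set $\theta=\rho\sqrt{1+n/p}$ and $\alpha_d=\rho\sqrt{n/p}\;\theta^{d-1}$. Considering $p\le n$ and $p\ge n$ separately in (1.2), we find

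$$\alpha_1\le\theta\le2p^{-1/(2k)},\qquad p\,\alpha_k\le C\big(\rho/\delta_k(n,p)\big)^k. \tag{B.5}$$

Lemma B.2 says that the root mean square of $g[i_1,\dots,i_d]$ over all tuples is at most $C\alpha_d$. The next lemma shows that the same bound holds for every tuple.

**Lemma B.3.** *For each fixed $d$, $|g[i_1,\dots,i_d]|\le C_d\,\alpha_d$ on $[-1,1]^p$.*

*Proof.* Fix $u$. Let $B_{d,l}$ be the maximum, over choices of $l$ prescribed indices, of the root mean square of $g[i_1,\dots,i_d]$ over the remaining $d-l$ indices. Then $B_{d,0}\le C\alpha_d$ and $B_{d,l}\le p^{l/2}B_{d,0}$.

Apply (B.2) with $i$ one of the prescribed indices and $j$ a new, uniformly chosen index. For large $p$, requiring the random indices to avoid $i$ at most doubles a root mean square. Since $|u_i-u_j|\le2$,

$$B_{d,l}\le2B_{d,l-1}+2B_{d+1,l},\qquad 1\le l\le d .$$

Iterate from $B_{d,d}$, stopping when the second subscript reaches $0$ or the first reaches $N=d+kd$. This gives

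$$B_{d,d}\le C\sum_{j=d}^N\alpha_j+Cp^{d/2}\alpha_N .$$

By (B.5), $\alpha_j\le\alpha_d$ for $j\ge d$, and $\alpha_N=\alpha_d\theta^{kd}\le Cp^{-d/2}\alpha_d$. $\square$

### B.3 Reduction to moments

Let $u^m\in[-1,1]^p$ list the $(i/p)$-quantiles of $\nu_m^-$, and put $\Phi(m)=g(u^m)$.

**Lemma B.4.** *Fix $C_0$. If $m\in\mathcal B$ and $u\in[-1,1]^p$ satisfy $|m(u)-m|\le C_0/p$, then*

$$|g(u)-\Phi(m)|\le C(p\alpha_k+\alpha_1).$$

*Proof.* By Lemma B.3, we can choose $\beta=C\alpha_k$ strictly larger than every $|g[i_1,\dots,i_k]|$. Fix $\sigma\in\{-1,1\}$, and let $z$ minimize

$$\Psi(z)=\sigma g(z)+\frac\beta k\sum_iz_i^k$$

on the compact set $\{z\in[-1,1]^p:m(z)=m(u)\}$.

Take any $k$ coordinates of $z$, and let $F(x)=\prod_a(x-z_{i_a})$. We claim that $F+s$ cannot have $k$ simple roots in $(-1,1)$ for all small $s>0$. If it did, we could replace these coordinates by the roots $y_a(s)$. This leaves $m(z)$ unchanged, by Newton's identities. Moreover $y_a'=-1/\prod_{b\ne a}(y_a-y_b)$, so that

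$$\frac d{ds}\sum_ay_a^k=-k,\qquad\frac{d\Psi}{ds}=-\sigma g[i_1,\dots,i_k]-\beta<0 .$$

This contradicts minimality.

The claim has three consequences. First, $z$ has fewer than $k$ distinct values in $(-1,1)$, hence at most $k+1$ distinct values in all.

Second, if $k=2R-2$, then at most $R-1$ values are repeated. For if $y_1<\dots<y_R$ were all repeated, we could take $F=(x-y_1)(x-y_R)\prod_{1<a<R}(x-y_a)^2$. Then $F+s$ would have two roots in each interval $(y_a,y_{a+1})$.

Third, if $k=2R-1$, then at most $R-1$ values in $(-1,1]$ are repeated. Otherwise, take $F=(x-y_R)\prod_{a<R}(x-y_a)^2$. Then $F+s$ has two roots in each $(y_a,y_{a+1})$ and one in $(-1,y_1)$.

Move each of the at most $k+1$ unrepeated coordinates of $z$ to a repeated value. The resulting vector $z'$ has moment vector $m'$ with $|m'-m|\le C/p$, so $m'\in2\mathcal B$. Its empirical measure and $\nu_{m'}^-$ have at most $k$ atoms between them, and the same moments of orders $0,\dots,k-1$. They are therefore equal.

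The parameters of $\nu_m^-$ are Lipschitz in $m$. Hence the empirical measures of $z'$ and $u^m$ are within $C/p$ in the Wasserstein distance $W_1$. After sorting, $z$ and $u^m$ are thus within $C$ in $\ell^1$. Since $g$ is symmetric and $|\partial_ig|\le C\alpha_1$, we get $|g(z)-\Phi(m)|\le C\alpha_1$.

Finally, $\Psi(u)\ge\Psi(z)$ gives $\sigma g(u)\ge\sigma\Phi(m)-C\alpha_1-2\beta p/k$. Taking both signs completes the proof. $\square$

**Proof of Proposition B.1.** Sampling moves $m(u)$ away from $m$ by order $p^{-1/2}$, which is too much for Lemma B.4. We first show that, under either prior, $u$ can be coupled with another uniform point $\tilde m\in\mathcal B$ so that

$$\mathbb P\big(|m(u)-\tilde m|\le C_0/p\big)\to1 . \tag{B.6}$$

Suppose that the measures in the prior have $s+1$ atoms. The case $s=0$ is trivial. Otherwise, let $y$ list the interior atoms and $\omega\in\mathbb R^s$ the free masses. The pair $(y,\omega)$ has a bounded density $\psi$ that is continuous almost everywhere.

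Let $\hat\omega$ be the corresponding empirical frequencies, and let $\xi$ be independent and uniform on $[0,1/p)^s$. For $\omega'$ in the open simplex, the Dirichlet integral shows that the density of $(y,\hat\omega+\xi)$ at $(y,\omega')$ is

$$\frac{p^s\,p!}{(p+s)!}\ \mathbb E\,\psi(y,W).$$

Here $W$ has the Dirichlet law whose parameters are one plus the counts determined by $\lfloor p\omega'\rfloor$. Since $W\to\omega'$ in probability, this density converges to $\psi$ almost everywhere. By Scheffé's lemma, $(y,\hat\omega+\xi)$ can be coupled to equal the parameter vector of $\nu^\pm_{\tilde m}$ with probability tending to one. This proves (B.6).

Now take any test of the data. Averaging it over the Haar matrix $\mathbf P$ gives an invariant function $f$, and the expectation of the test under $\mathbb Q_\pm$ is $\mathbb E_\pm g(u)$. By (B.6) and Lemma B.4, each of these two expectations is within $C(p\alpha_k+\alpha_1)+o(1)$ of the average of $\Phi$ over $\mathcal B$, uniformly in the test. Apply (B.5). $\square$

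**Proof of Theorem 3.1.** Take $\rho=\Delta/c_R$, with $k=2R-2$ for (i) and $k=2R-1$ for (ii). For large $n$, both priors are supported on distributions satisfying (A1). If $\bar p=p$, Proposition B.1 shows that the two laws of the data are at total variation distance $o(1)$.

If $\kappa=\infty$ and $p>n$, keep the priors on $\pi$ and take

$$\mathbf P=\begin{pmatrix}O&0\\ \tau Z&I\end{pmatrix}.$$

Here $O$ is Haar orthogonal of size $n$, and $Z$ is an independent standard Gaussian matrix. Split the latent data matrix into its first $n$ rows $X^{(1)}$, which form an almost surely invertible matrix, and the remaining rows $X^{(2)}$. Then

$$Y^{(1)}=OX^{(1)},\qquad Y^{(2)}=\big(\tau Z+X^{(2)}(X^{(1)})^{-1}\big)X^{(1)} .$$

For fixed $n$, as $\tau\to\infty$, the total variation distance between the laws of $(Y^{(1)},Y^{(2)})$ and $(Y^{(1)},\tau ZX^{(1)})$ tends to zero. Choose $\tau$ so that it is at most $1/n$ under both priors. The latter pair has the law of $(Y^{(1)},\tau ZY^{(1)})$, which is the same randomization of $Y^{(1)}$ under both priors. Proposition B.1 with $p=n$ again gives distance $o(1)$.

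Thus, in all cases, the two error probabilities of any test between the priors add up to at least $1-o(1)$. For (i), the priors have $r=R-1$ and $r=R$. For (ii), both have $r=R$, with $\pi_1\le5/(4k)$ under one and $\pi_1\ge7/(4k)$ under the other. An estimate of $\pi_1$ with error less than $1/(8R)$ identifies the prior. $\square$

## Appendix C. Proof of the upper bound

Put $\zeta_0=1/p$ in Step 1a and $\zeta_0=(nq)^{-1/2}$ in Step 1b. All probability statements below are uniform over $\Theta_n$.

**Proposition C.1.** *For each $\eta>0$, there are constants $\epsilon$ and $J$ and a random probability measure $\mu$ on $[0,1/2]$ such that*

$$\max_{j\le KL}\Big|\hat m_j-\int\mathsf T_j\,d\mu\Big|=O_{\mathbb P}(\zeta_0). \tag{C.1}$$

*With probability tending to one, $\mu$ has exactly $r$ atoms, which are at least $c\Delta$ apart and have masses at least $c$, and the output formulas applied to $\mu$ return all $\breve H_a$ and $\pi_a$ to within $\eta$.*

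We first state the deterministic lemma that turns (C.1) into recovery of $\mu$.

**Lemma C.2.** *Let $\mu$ be a probability measure on $[0,1/2]$ with $r\le R$ atoms, at least $\gamma$ apart and of masses at least $c_0$. Let $\nu$ be a probability measure on $[0,1/2]$ with at most $r$ atoms, and suppose that $|\int\mathsf T_j\,d(\mu-\nu)|\le2\zeta$ for all $j\le KL$. Put $\chi=\min\{1,L\gamma\}$. There are $c_1,C$, depending only on $R$ and $c_0$, such that:*

*(i) if $\zeta\le c_1\chi^{2R-2}$, then $\nu$ has exactly $r$ atoms;*

*(ii) if $\zeta\le c_1\chi^{2R-1}$, then the ordered atoms of $\mu$ and $\nu$, and their masses, differ by at most $C\zeta\chi^{1-2R}$.*

*Proof.* For distinct $x,y\in[0,1/2]$, there is $j\le L$ such that

$$|\mathsf T_j(x)-\mathsf T_j(y)|\ge c\min\{1,L|x-y|\}. \tag{C.2}$$

This is clear if $L=1$. Otherwise, write $x=\cos(\sigma+\tau)$ and $y=\cos(\sigma-\tau)$, with $\sigma\in[\pi/3,\pi/2]$ and $|\tau|\le\pi/12$. The left side of (C.2) is $2|\sin j\sigma\sin j\tau|$, and $|\tau|\asymp|x-y|$. Let $j_0=\min\{L,\lfloor1/|\tau|\rfloor\}\ge2$. Both $j\in\{j_0-1,j_0\}$ satisfy $|\sin j\tau|\ge j_0|\tau|/\pi$, and one of them satisfies $|\sin j\sigma|\ge\frac12\sin\sigma$. This proves (C.2).

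Fix an atom $x_a$ of $\mu$. For each other point $y$ in the union of the supports, let $\psi_y=\mathsf T_j-\mathsf T_j(y)$, with $j$ given by (C.2) for the pair $x_a,y$. A product $\phi$ of at most $K$ such factors has a Chebyshev expansion of degree at most $KL$, with coefficients of $\ell^1$ norm at most $2^K$. Hence

$$\Big|\int\phi\,d(\mu-\nu)\Big|\le C\zeta. \tag{C.3}$$

If $\nu$ has fewer than $r$ atoms, some $x_a$ is at distance at least $\gamma/2$ from its support. The product of all the $\psi_y$ then has at most $2R-2$ factors, and (C.3) gives $c\chi^{2R-2}\le C\zeta$. This proves (i).

Under the hypothesis of (ii), the same argument with at most $2R-1$ factors shows that each $x_a$ has an atom $y_a$ of $\nu$ at distance less than $\gamma/2$. This matches the atoms in order. If $y_a\ne x_a$, the product of all the $\psi_y$ gives $\chi^{2R-2}\min\{1,L|x_a-y_a|\}\le C\zeta$. For small $c_1$, it follows that

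$$L|x_a-y_a|\le C\zeta\chi^{2-2R}.$$

Now let $\phi$ be the product over $y\notin\{x_a,y_a\}$. Each factor has modulus at least $c\chi$ at $x_a$ and is $2L$-Lipschitz on $[0,1/2]$. Thus $\phi(y_a)/\phi(x_a)=1+O(\zeta\chi^{1-2R})$. Dividing (C.3) by $|\phi(x_a)|\ge c\chi^{2R-2}$ gives the bound on the masses. $\square$

The next lemma describes one factor in Step 1a. The matrix inverse makes this factor biased, but the bias is the same for equal exponents. It therefore does not split the modes.

**Lemma C.3.** *Fix $\mathbb H$, and let $b\ge4p$ be large. Let $Z$ be a $p\times b$ matrix with independent rows $N(0,\Gamma_{H_i})$, and let $Z'$ be an independent copy. Put $S=ZZ^\top/b$, $S'=Z'Z'^\top/b$ and $\mathcal M=\frac18S^{-1}2^{\mathbb H}S'2^{\mathbb H}$. Then $\mathbb E\mathcal M$ is diagonal, with entries $d_i=4^{H_i}\varrho_i/8$, where*

$$|\varrho_i-1|\le C\sqrt{p/b},\qquad|\varrho_i-\varrho_j|\le C\sqrt{p/b}\;|H_i-H_j| . \tag{C.4}$$

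*Moreover, for every deterministic matrix $A$,*

$$\operatorname{Var}\operatorname{tr}(A\mathcal M)\le C\|A\|_F^2/b . \tag{C.5}$$

*Proof.* For a unit vector $y$, the Gaussian vector $Z^\top y$ has covariance between $cI$ and $CI$. The usual net argument (Vershynin 2018, Section 4.4) gives $\mathbb P(\|Z\|>t\sqrt b)\le e^{-ct^2b}$ for $t\ge C$. Also, $\mathbb P(|Z^\top y|\le2\sqrt b/t)\le(C/t)^b$. Using a net of mesh $t^{-2}$, we obtain

$$\mathbb P(\|S^{-1}\|\ge t^2)\le e^{-ct^2b}+(3t^2)^p(C/t)^b .$$

Since $b\ge4p$, all fixed moments of $\|S\|$ and $\|S^{-1}\|$ are bounded for large $b$.

Changing the sign of a row of $Z$ preserves its law, so $\mathbb ES^{-1}=\operatorname{diag}(\varrho_i)$ is diagonal. Since $\mathbb ES'=I$, the formula for $\mathbb E\mathcal M$ follows. The entries of $S-I$ are centered with variances at most $C/b$. The identity $\varrho_i-1=\mathbb E\,e_i^\top S^{-1}(I-S)e_i$ and the Cauchy–Schwarz inequality give the first bound in (C.4).

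Write the rows of $Z$ as $\Gamma_{H_i}^{1/2}\xi_i$, with $\xi_i$ standard Gaussian. Let $\tilde S$ be obtained by replacing row $i$ with $\Gamma_{H_j}^{1/2}\xi_i$. Only row and column $i$ of $S-\tilde S$ are nonzero. Their entries are centered, because each $\Gamma_H$ has unit diagonal, and by Lemma A.1(i) they have variances at most $C|H_i-H_j|^2/b$. From $S^{-1}-\tilde S^{-1}=S^{-1}(\tilde S-S)\tilde S^{-1}$ we get

$$\|\mathbb ES^{-1}-\mathbb E\tilde S^{-1}\|\le C\sqrt{p/b}\;|H_i-H_j| .$$

By exchangeability, the $i$-th and $j$-th diagonal entries of $\mathbb E\tilde S^{-1}$ agree. This proves the second bound in (C.4).

The gradient of $\operatorname{tr}(A\mathcal M)$ in the underlying standard Gaussian variables has norm at most

$$Cb^{-1}\|A\|_F\big(\|S^{-1}\|^2\|S'\|\,\|Z\|+\|S^{-1}\|\,\|Z'\|\big).$$

The function is smooth off the set $\{\operatorname{rank}Z<p\}$, which has codimension at least two, and both it and its gradient are square integrable. The Gaussian Poincaré inequality therefore applies and gives (C.5). $\square$

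**Proof of Proposition C.1.** We choose $J$ first and then $\epsilon$, as required below.

*Step 1a.* Here $p/b\le\sqrt\epsilon$, $L\asymp\sqrt{n/p}$ and $KLp/b\le1$. Condition on $\mathbb H$. By Lemma A.1(ii) with $Q=I$, we may treat the blocks as independent, at a cost of $O(b^{-1/2})$ in probability. Conjugation by the single matrix $v(\mathbb H)^{1/2}\mathbf P^\top$ then turns the $\mathcal M_l$ into independent copies of the matrix $\mathcal M$ of Lemma C.3. It leaves the traces $\hat m_j$ unchanged.

Let $\mathbf D=\mathbb E\mathcal M$, and let $\mu$ be the empirical measure of the $d_i$. For small $\epsilon$, (C.4) shows that:

- $d_i\in[0,1/2]$ and $|\log_4(8d_i)-H_i|\le C\epsilon^{1/4}$;
- $d_i=d_j$ if $H_i=H_j$;
- $d_i-d_j\ge c(H_i-H_j)$ if $H_i>H_j$.

The masses of $\mu$ are thus the empirical frequencies of the modes, which equal $\pi_a+O_{\mathbb P}(p^{-1/2})$. It remains to prove (C.1).

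Put $E_l=\mathcal M_l-\mathbf D$, $\lambda_0=1$, and $\lambda_l=2$ for $l\ge1$. Solving the recursion gives

$$\mathbf T_j-\mathsf T_j(\mathbf D)=\sum_{l<j}\lambda_l\,\mathsf U_{j-1-l}(\mathbf D)\,E_l\mathbf T_l . \tag{C.6}$$

The summands are martingale differences, and $\|\mathsf U_i(\mathbf D)\|\le2$ for all $i$. Applying (C.5) to each entry of $E_l\mathbf T_l$, conditionally on $\mathbf T_l$, yields $\mathbb E\|E_l\mathbf T_l\|_F^2\le C(p/b)\,\mathbb E\|\mathbf T_l\|_F^2$. Hence

$$\mathbb E\|\mathbf T_j\|_F^2\le p+C\frac pb\sum_{l<j}\mathbb E\|\mathbf T_l\|_F^2 .$$

Gronwall's inequality gives $\mathbb E\|\mathbf T_j\|_F^2\le Cp$ for all $j\le KL$.

Write $\mathbf D=\sum_a\cos(\vartheta_a)\Pi_a$, with at most $R$ coordinate projections $\Pi_a$ and with $\vartheta_a\in[\pi/3,\pi/2]$. Taking traces in (C.6) and using the sine formula for $\mathsf U$, we obtain

$$p\,\Big|\hat m_j-\int\mathsf T_j\,d\mu\Big|\le2\sum_a\Big|\sum_{l<j}\lambda_le^{-\mathrm il\vartheta_a}\operatorname{tr}(\Pi_aE_l\mathbf T_l)\Big| .$$

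Each inner sum is a martingale in $j$. By (C.5), its increments have second moments at most $Cp/b$. Since $KLp/b\le1$, Doob's inequality shows that the maximum over $j\le KL$ is bounded in $L^2$. This is (C.1).

*Step 1b.* Here $b\asymp n$. Let $\mathcal W_j^X$ be the wavelet random matrix of $X$ on the block used for $\mathcal W_j$. We first show that $V_j=\operatorname{tr}(\mathbf G\mathcal W_j^X)$ for a positive semidefinite matrix $\mathbf G$ such that, for a prescribed small $\eta'>0$ and with probability tending to one,

$$\frac{\|\mathbf G\|_F}{\operatorname{tr}\mathbf G}\le\frac C{\sqrt q},\qquad\max_a\Big|\sum_{i:H_i=\breve H_a}\frac{\mathbf G_{ii}}{\operatorname{tr}\mathbf G}-\pi_a\Big|\le C\eta' . \tag{C.7}$$

If $\kappa<\infty$, take $\mathbf G=\mathbf P^\top\mathbf P$. The first bound follows from (A3). The second then follows from Chebyshev's inequality, since $\mathbf G$ is deterministic.

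If $\kappa=\infty$, write the first $q$ rows of $\mathbf P$ as $BQ$, where $B$ is invertible and $Q$ has orthonormal rows. Then $\sum_{i<J}4^{-i-1}\mathcal W_i'=B\bar SB^\top$, where $\bar S$ is the same sum formed from $QX$, and we take $\mathbf G=Q^\top\bar S^{-1}Q$. The identity

$$\sum_{i<J}4^{-i-1}v(H)4^{iH}=1-4^{J(H-1)}$$

gives $\|\mathbb E[\bar S\mid\mathbb H]-I\|\le4^{-J\varpi}$. For a unit vector $y$, each block of $y^\top QX$ is conditionally Gaussian with covariance $\preceq C_JI$. Bernstein's inequality and a net then give $\|\bar S-\mathbb E[\bar S\mid\mathbb H]\|\le C_J\sqrt\epsilon$ with probability tending to one. For $J$ large and then $\epsilon$ small, we have $\|\bar S-I\|\le\eta'$ on this event. Hence $\mathbf G_{ii}=(1+O(\eta'))|Qe_i|^2$. Chebyshev's inequality, applied with the deterministic weights $|Qe_i|^2/q\le1/q$, proves (C.7). By Lemma A.1(ii), at a cost of $O(n^{-1/2})$ in probability we may also treat $\mathbf G$ as independent of the $\mathcal W_j^X$, given $\mathbb H$.

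In both cases, conditionally on $\mathbb H$ and $\mathbf G$,

$$\mathbb EV_j=\sum_i\mathbf G_{ii}\,v(H_i)4^{jH_i},\qquad\operatorname{Var}V_j\le C\|\mathbf G\|_F^2/b .$$

The variance bound holds because $V_j$ is the quadratic form $b^{-1}(\mathbf G\otimes I_b)$ in a Gaussian vector with covariance $\preceq CI$.

Let $\mu$ put mass proportional to $v(\breve H_a)\sum_{i:H_i=\breve H_a}\mathbf G_{ii}$ at $4^{\breve H_a}/8$. By (C.7),

$$\frac{V_j}{8^jV_0}=\int x^j\,d\mu+O_{\mathbb P}\big((nq)^{-1/2}\big),\qquad j\le K,$$

which gives (C.1). The remaining assertions follow from (C.7) when $\eta'$ is small. $\square$

**Proof of Theorem 3.2.** Let $k=2R-2$ for (i) and $k=2R-1$ for (ii). Fix $\eta>0$, take $\epsilon$ and $J$ from Proposition C.1, and put $\chi=\min\{1,cL\Delta\}$. In both branches of the algorithm,

$$\zeta_0\to0\qquad\text{and}\qquad L^{-1}\zeta_0^{1/k}\asymp\delta_k(n,\bar p).$$

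The hypothesis therefore gives $\chi^k/\zeta_0\to\infty$. Choose $\zeta=(\zeta_0\chi^k)^{1/2}$, so that $\zeta/\zeta_0\to\infty$ and $\zeta/\chi^k\to0$.

By (C.1), with probability tending to one $\mu$ satisfies the strict inequality in Step 2, and so does a nearby rational measure with $r$ atoms. The selected measure then has at most $r$ atoms, and its Chebyshev moments are within $2\zeta$ of those of $\mu$. Lemma C.2(i) gives $\hat r=r$, which proves (i).

In case (ii), Lemma C.2(ii) also shows that the atoms and masses of the selected measure differ from those of $\mu$ by $o(1)$. The output formulas are Lipschitz, so the estimated modes and probabilities have errors at most $\eta+o(1)$, with probability tending to one. This holds for every fixed $\eta$. Letting $\eta=\eta_n\to0$ sufficiently slowly gives a single sequence of estimators satisfying (ii). $\square$
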